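\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{How hard is fair redistricting?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kueng, Mixon and Villar showed that it is $\mathsf{NP}$-hard to divide $n$ voters in the plane into $k$ districts with nearly equal populations, disjoint convex hulls and bounded diameter so that a given party wins a given number of seats.
We solve this problem in time $n^{O(k/\log k)}$, up to a factor polynomial in the input length.
We also prove unconditionally that this exponent is optimal, up to a constant factor, for monotone circuits in the voters' preferences, a model that includes our algorithm.
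If the diameter bound is dropped, or if each district must instead fit in a disk, then the optimal monotone exponent falls to $\Theta(\sqrt{k})$.
For unrestricted algorithms, we reduce 3-SAT with $L$ clauses to redistricting with only $O(L\log^2L)$ districts, with or without the fairness requirement.
The main idea is that a diameter bound makes a district behave like a crosscap.
\end{abstract}

\section{Introduction}

A party that challenges a district map as a gerrymander would like to exhibit a better one, that is, a map that obeys the same rules and gives the party a reasonable number of seats.
Kueng, Mixon and Villar~\cite{KMV} isolated a clean version of this task.
Voters are points in the plane, and a map is \textit{legal} if its districts have nearly equal populations, disjoint convex hulls and bounded diameter.
They proved that the existence of a fair legal map is $\mathsf{NP}$-complete, even when a legal map is easy to find.
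They also expected the existence of a legal map to be $\mathsf{NP}$-hard on its own.

These statements do not say how the cost depends on the number $k$ of districts, which in practice is far smaller than the number $n$ of voters.
For fixed $k$, there are only $n^{O(k)}$ partitions with disjoint convex hulls, and one can try them all~\cite{CRW,AO}.
To our knowledge, no better bound was available for this model.
Experience suggests that much more should be possible, since planar separators reduce the exponent of many geometric problems from $k$ to $\sqrt{k}$~\cite{MP}.
The reduction in~\cite{KMV} leaves room for this, because it starts from planar 3-SAT, which itself has a square-root algorithm.
Later work such as~\cite{CKM,Dippel} studies redistricting on graphs and does not address the question.
For planar $k$-means, the problem that inspired~\cite{KMV}, an $n^{o(k)}$ algorithm appeared very recently~\cite{kmeans}.

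In this paper, we give an algorithm with exponent $O(k/\log k)$ and two lower bounds that limit further progress.
For the first, observe that once the voters' locations are fixed, gaining a supporter never hurts a party.
The existence of a fair map is therefore a monotone function of the preferences, and our algorithm computes it with a monotone circuit.
We prove that
\begin{itemize}
\item in the worst case, monotone circuits need exponent $\Omega(k/\log k)$, and
\item any algorithm with running time $n^{O(k^{1-\epsilon})}$ would solve 3-SAT with $L$ clauses in time $2^{L^{1-\epsilon+o(1)}}$.
\end{itemize}
The second statement holds even without fairness, and its proof confirms the expectation of~\cite{KMV} mentioned above.
Such bounds are traditionally stated under the Exponential Time Hypothesis.
A recent preprint announces a refutation of that hypothesis~\cite{ETH}, and none of our theorems assumes it.

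The departure from $\sqrt{k}$ is caused by the diameter bound.
The diameter of a convex region is tested at antipodal points of its boundary, and so a district couples each of its neighbors to the one on the opposite side.
In effect, the district is a crosscap through which a whole bundle of wires can reverse its order.
Reversals at all scales suffice to build an expander, at the cost of a logarithmic factor, and our algorithm shows that this cost is unavoidable.
If districts must instead fit in disks of a given size, then the coupling disappears and the monotone exponent is $\Theta(\sqrt{k})$.
Thus, two nearly interchangeable notions of compactness have very different complexity.

\section{Main results}

We write $[n]:=\{1,\ldots,n\}$ and take logarithms in base $2$.
Fix rational numbers $\gamma\in(0,1)$ and $d>0$, on which all constants may depend.
Voter $i\in[n]$ has location $\mathsf{loc}(i)\in\mathbb{Q}^2$ and preference $\mathsf{pref}(i)\in\{0,1\}$.
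As in~\cite{KMV}, several voters may share a location, and the voters at one location form a \textbf{town}.
For $2\leq k\leq n$, consider the following conditions on a partition $D_1\sqcup\cdots\sqcup D_k=[n]$:
\begin{itemize}
\item[(F1)] Each $|D_l|$ lies between $(1-\gamma)\frac{n}{k}$ and $(1+\gamma)\frac{n}{k}$, inclusive.
\item[(F2)] The convex hulls of the sets $\mathsf{loc}(D_l)$ are pairwise disjoint.
\item[(F3)] Each $\mathsf{loc}(D_l)$ has Euclidean diameter at most $d$.
\item[(F4)] Preference $1$ has a strict majority in at least $m$ of the districts.
\end{itemize}
For comparison, we also consider an alternative to (F3):
\begin{itemize}
\item[(F3$'$)] Each $\mathsf{loc}(D_l)$ lies in a closed disk of diameter $d$.
\end{itemize}

\begin{definition}\
\begin{itemize}
\item[(a)] A partition is \textbf{legal} if it satisfies (F1)--(F3), and \textbf{fair} if it satisfies (F4).
\item[(b)] Given $(n,k,\mathsf{loc})$, \textbf{legal redistricting} asks whether a legal partition exists.
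Given also $(m,\mathsf{pref})$, \textbf{fair redistricting} asks whether a fair legal partition exists.
\item[(c)] The \textbf{fairness function} of $(n,k,\mathsf{loc},m)$ sends $\mathsf{pref}\in\{0,1\}^n$ to $1$ if a fair legal partition exists, and to $0$ otherwise.
\end{itemize}
\end{definition}

A \textbf{monotone circuit} is built from input bits, constants, and AND and OR gates of fan-in two.
Its size is its number of nodes.

\begin{theorem}
\label{thm.main}
There are constants $c,C>0$ for which the following hold.
\begin{itemize}
\item[(a)] Fair redistricting can be decided in time $n^{Ck/\log k}$ times a polynomial in the input length, and every fairness function has a monotone circuit of size at most $n^{Ck/\log k}$.
\item[(b)] For every sufficiently large $k$, there are infinitely many $n$, the least of them at most $k^C$, for which some fairness function requires monotone circuits of size at least $n^{ck/\log k}$.
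\item[(c)] If \textup{(F3)} is deleted or replaced by \textup{(F3$'$)}, then \textup{(a)} and \textup{(b)} hold with the bounds $2^{Ck}n^{C\sqrt{k}}$ and $n^{c\sqrt{k}}$, respectively.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm.sat}
A 3-SAT formula with $L\geq2$ clauses can be converted in polynomial time into an equivalent instance of legal redistricting with $k=O(L\log^2L)$.
It can also be converted in polynomial time into an equivalent instance of fair redistricting with $k=O(L\log^2L)$, together with a legal partition for that instance.
\end{theorem}

In particular, legal redistricting is $\mathsf{NP}$-complete.
Moreover, for $\epsilon\in(0,1)$, an algorithm for either problem that takes time $n^{O(k^{1-\epsilon})}$ times a polynomial in the input length would decide 3-SAT in time $2^{O(L^{1-\epsilon}\log^3L)}$.
We know of no algorithm for 3-SAT of that speed.
We emphasize that our bounds match only for monotone circuits; an unrestricted algorithm might save further logarithmic factors in the exponent.
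Also, these are worst-case results, and our hard instances have long, thin districts.

We first describe a reduction from constraint satisfaction and verify it.
We then apply it to obtain the lower bounds, and we finish with the algorithm.

\subsection*{The reduction}

A \textbf{constraint system} consists of a bipartite graph $G=(V,E)$ with classes $V_0$ and $V_1$, an integer $q\geq2$, and a relation $R_e\subseteq\{0,\ldots,q-1\}^2$ for each edge $e$.
It is satisfiable if there are values $(a_v)_{v\in V}$ with $(a_u,a_v)\in R_e$ for every $e=uv$, where $u\in V_0$ and $v\in V_1$.

A \textbf{round} changes a linear order on $V$ by reversing each of several disjoint intervals.
A \textbf{schedule} of length $\ell\geq1$ for $G$ is an initial order followed by $\ell$ rounds, such that the ends of every edge are adjacent in at least one of the $\ell+1$ orders.
The schedule is \textbf{flat} if its rounds only exchange adjacent vertices from different classes.

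\begin{lemma}
\label{lem.reduction}
There is a constant $C_0$ with the following property.
Given $G$, $q$, a schedule of length $\ell$ and an integer $k\geq C_0|V|\ell$, each of the following can be done in time polynomial in $k$ and $q$, using $k$ districts and $n\leq(kq)^{O(1)}$ voters.
\begin{itemize}
\item[(a)] Given nonempty relations $R_e$, construct an instance of legal redistricting that has a solution if and only if the constraint system is satisfiable.
\item[(b)] Without knowing the relations, construct $\mathsf{loc}$, a legal partition, distinct voters $b_{e,a,a'}$ for $e\in E$ and $0\leq a,a'<q$, and preferences for all other voters, so that the following holds for all relations $R_e$.
If $m=|E|$ and $b_{e,a,a'}$ has preference $1$ exactly when $(a,a')\in R_e$, then a fair legal partition exists if and only if the constraint system is satisfiable.
\end{itemize}
If the schedule is flat, then this remains true when \textup{(F3)} is deleted or replaced by \textup{(F3$'$)}.
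\end{lemma}

The construction has two steps.
We first encode the values as a flow through a network, and we then realize the network with voters.

\paragraph{The network.}
Put $w:=|V|+1$ and $Q:=|V|q^2$.
The network has $w$ rows and $T$ columns.
Each column is partitioned into intervals of rows, called \textbf{cells}, and is declared either \textbf{additive} or \textbf{reversing}.
An additive column of one-row cells is \textbf{plain}.
For $t\in[T-1]$ and $j\in[w]$, the \textbf{port} $(t,j)$ lies in row $j$ between columns $t$ and $t+1$.
It has a nonempty list $S_{t,j}\subseteq\{0,\ldots,Q\}$, which is all of $\{0,\ldots,Q\}$ unless we say otherwise.

Given numbers $z_{t,j}\in S_{t,j}$, the \textbf{excess} of a cell is the sum over its right ports minus the sum over its left ports.
Columns $1$ and $T$ are single additive cells with prescribed excess $Q$ and $-Q$, respectively, and every other cell has prescribed excess $0$.
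We call $z$ a \textbf{flow} if every cell has its prescribed excess and every cell $\{a,\ldots,b\}$ of a reversing column $t$ satisfies
\begin{equation}
\label{eq.reverse}
z_{t,a+b-j}=z_{t-1,j}\qquad(a\leq j\leq b).
\end{equation}

The first $|V|$ rows carry the vertices in their current order.
A vertex $u\in V_0$ is carried as the number $a_u$ and has list $\{0,\ldots,q-1\}$, while a vertex $v\in V_1$ is carried as $qa_v$ and has list $q\cdot\{0,\ldots,q-1\}$.
Give these lists to the ports $(1,j)$ according to the initial order.
Row $w$ carries whatever is needed to make the total $Q$.
Between the first and last columns we place stages of two kinds, and we insert a plain column after column $1$ and after each stage.

A \textit{reversal stage} is a single reversing column, and it performs one round.
A \textit{pairing stage} acts on disjoint pairs of rows $\{j,j+1\}$, each carrying some $u\in V_0$ and $v\in V_1$.
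It has four additive columns.
The middle two are plain, and the outer two have these pairs as cells, the other rows being one-row cells.
The three internal ports in row $j+1$ get the list $\{0\}$, and the three in row $j$ get a common list $S\subseteq\{0,\ldots,q^2-1\}$.
This forces row $j$ to carry $a_u+qa_v\in S$.
The two ports that leave the stage get the lists of $u$ and $v$, in whichever order we choose.
By uniqueness of base-$q$ digits, they carry $a_u$ and $qa_v$ again.

Now follow the schedule, testing each edge $e$ at the first time its ends are adjacent.
The edges tested at a given time form two matchings, according to the parity of $j$, so two order-preserving pairing stages suffice.
For part~(a), use the list $S=\{a+qa':(a,a')\in R_e\}$.
For part~(b), use $S=\{0,\ldots,q^2-1\}$, and call the port in row $j$ between the two plain columns the \textbf{probed port} of $e$.
Part~(a) has no probed ports.
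Each round is performed by a reversal stage, unless the schedule is flat, in which case we use a pairing stage with $S=\{0,\ldots,q^2-1\}$ that exchanges its outputs.

The flows correspond to the satisfying assignments in part~(a), and to all assignments in part~(b).
We have $T=O(\ell)$, and the network has the following properties:
\begin{itemize}
\item[(N1)] Of any two consecutive columns, at least one is plain.
\item[(N2)] Every port of a reversing cell has the list $\{0,\ldots,Q\}$.
\item[(N3)] Every probed port lies between two plain columns, and no cell has two probed ports.
\end{itemize}

\paragraph{The towns.}
Put
\[
\Lambda:=2T+w,\qquad
\delta:=\frac{1}{32\Lambda},\qquad
h:=\frac{\delta}{w^2Q},\qquad
\varepsilon:=\frac{h^2}{16Q},\qquad
\eta:=h^2w^2.
\]
Then $\eta\leq\delta/32$ and $\eta^2=h^2\delta^2/Q^2<2\varepsilon$.
We use stretched coordinates, in which $(x,y)$ stands for the location $\frac{d}{2}(x,hy)$.
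This does not affect (F2), and (F3) becomes
\begin{equation}
\label{eq.metric}
(x-x')^2+h^2(y-y')^2\leq4.
\end{equation}
Let $X_0:=0$, and let $X_t-X_{t-1}$ equal $1$ if column $t$ is additive and $2$ if it is reversing.
Identify the cell $\{a,\ldots,b\}$ of column $t$ with the rectangle $[X_{t-1},X_t]\times[a-\frac12,b+\frac12]$.
The cells tile a rectangle $W$ whose sides are at most $\Lambda$.
The \textbf{brick} of a cell is the closed rectangle obtained by moving each side inward by $\delta$.

At each port $(t,j)$, we place a row of towns on the line $y=j$, called a \textbf{pile}.
Let $\theta_-$ and $\theta_+$ be the signed heights of this line above the centers of the cells to the left and right of the port, and define the \textbf{base} of the pile by
\[
\xi:=X_t-\tfrac12h^2\theta_-^2+\tfrac12h^2\theta_+^2.
\]
By (N1), one of $\theta_-$ and $\theta_+$ is zero, and so the bases along each side of a tall cell lie on a parabola.

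Suppose the port is not probed.
For each $s\in S_{t,j}$ other than the minimum, let $s^-$ be its predecessor in the list, and place a town of $3(s-s^-)$ voters at $x=\xi+\varepsilon s$.
We call it town $s$.
If the cell to the right is reversing, then shift the whole pile by $-\varepsilon/2$.

Suppose the port is probed, so that $\xi=X_t$.
Place a town of two voters at $x=\xi+\varepsilon s$ for $1\leq s<q^2$, and a single voter, called \textbf{ballot} $s$, at $x=\xi+\varepsilon(s+\frac12)$ for $0\leq s<q^2$.

In both cases, every town in the pile is within $h^2/8$ of $(\xi,j)$ and within $\eta$ of $(X_t,j)$.
To \textbf{split} the pile at $z\in S_{t,j}$ is to give its leftmost $3(z-\min S_{t,j})$ voters to the left cell and its rightmost $3(\max S_{t,j}-z)$ voters to the right cell.
This uses the whole pile, except that ballot $z$ is left over at a probed port.
If all piles are split, then a cell receives
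\begin{equation}
\label{eq.quota}
3\Big(\text{excess}-\sum_{\text{right ports}}\min S+\sum_{\text{left ports}}\max S\Big)
\end{equation}
voters.
Number the cells $1,\ldots,K$, and let the \textbf{quota} $\kappa_i$ be the value of~\eqref{eq.quota} at the prescribed excess of cell $i$.

It remains to place the large towns.
Let $B$ be one more than the sum of $\sum_i|\kappa_i|$ and the number of voters in piles.
Write $\gamma=g_1/g_2$ with positive integers $g_1$ and $g_2$, and put
\[
M:=8(g_2-g_1)K^2B,\qquad P:=4M,\qquad U:=\tfrac{1+\gamma}{1-\gamma}P.
\]
Both $P$ and $U$ are even integers.
Three corners of brick $i$ receive $M-iB$ voters each, and the fourth receives $M+3iB-\kappa_i$.
For each probed port $(t,j)$, place a \textbf{probe town} of $P-1$ voters at $(X_t,j+\frac14)$.
Let $K'$ be the number of cells plus the number of probed ports, and choose $C_0$ so that $k\geq2K'$.
Finally, place $K'$ towns of size $U$ and $k-2K'$ towns of size $(P+U)/2$ at the points $(-1,0),(-2,0),\ldots$, which lie outside $W$.

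The prescribed excesses sum to zero, and so $\sum_i\kappa_i=3\sum_{t,j}(\max S_{t,j}-\min S_{t,j})$.
It follows that $W$ contains exactly $K'P$ voters.
Hence $n=k(P+U)/2$, and (F1) reads $P\leq|D_l|\leq U$.
The number of voters, and the numerators and denominators of all coordinates, are polynomial in $k$ and $q$.

\subsection*{Correctness of the reduction}

We start with the calculation that makes a district reverse its wires.

\begin{lemma}
\label{lem.antipodal}
Let $\{a,\ldots,b\}$ be a reversing cell.
Town $s$ of its left pile in row $j$ and town $s'$ of its right pile in row $j'$ violate~\eqref{eq.metric} if and only if $j+j'=a+b$ and $s'\geq s$.
\end{lemma}

\begin{proof}
Put $\theta:=j-\frac{a+b}{2}$ and $\theta':=j'-\frac{a+b}{2}$.
The horizontal distance between the towns is $2+\zeta$, where
\[
\zeta:=-\tfrac12h^2(\theta^2+\theta'^2)+\varepsilon(s'-s+\tfrac12)
\]
satisfies $\zeta^2\leq\eta^2<2\varepsilon$.
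Therefore,
\[
(2+\zeta)^2+h^2(\theta-\theta')^2-4
=-h^2(\theta+\theta')^2+4\varepsilon(s'-s+\tfrac12)+\zeta^2.
\]
If the integer $\theta+\theta'$ is nonzero, then this is at most $-h^2+h^2/4+h^2/8<0$.
Otherwise, it has the sign of $s'-s+\frac12$.
\end{proof}

\begin{lemma}
\label{lem.flows}
In every legal partition, each brick has its four corners in a district of its own, the piles are split among these districts according to a flow, and each leftover ballot forms a district with a probe town.
Conversely, every flow arises in this way from a legal partition.
If there is no reversing column, then both claims hold with \textup{(F3)} deleted or replaced by \textup{(F3$'$)}.
\end{lemma}

\begin{proof}
Take a legal partition.
By (F2), no town is divided.
No two towns outside $W$ fit in one district, and so exactly $K'$ districts avoid these towns.
Each of them has at least $P$ of the $K'P$ voters in $W$.
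Thus, they have exactly $P$ voters each, and they contain all voters in $W$.
In particular, each probe town is joined by a single voter, who must be a ballot.

Give the corners of brick $i$ the labels $-i,-i,-i,3i$.
Consider one of the remaining $K$ districts in $W$, and suppose it contains $r$ corners whose labels sum to $\sigma$.
Its population $4M$ differs from $rM+\sigma B$ by less than $B$.
Since $|\sigma|\leq6K^2$ and $M\geq8K^2B$, we get $r=4$, and then $\sigma=0$.
The label $3K$ can only be canceled by the three labels $-K$.
By downward induction, each district contains the four corners of one brick.
The district of brick $i$ then contains exactly $\kappa_i$ voters from piles.

We claim that these voters come from the ports of cell $i$.
A town $p$ in any other pile has $\infty$-norm distance at least $\frac14$ from the cell.
The brick contains the $\infty$-norm ball of radius $\frac14$ about its center $o$.
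If the district contained $p$, then its hull would contain the ball of radius $\delta$ about $p':=p+(o-p)/(8\Lambda)$.
Now $p'$ lies in $W$ and is within $\frac18$ of $p$, and so it lies in another cell.
The ball meets the brick of that cell, contradicting (F2).

At a port $(t,j)$, the hulls of the two adjacent districts contain $(X_t-\delta,j)$ and $(X_t+\delta,j)$.
By (F2), the left district takes an initial segment of the pile and the right district takes a final segment.
If the port is not probed, then nothing else can take a town from the pile, and so the pile is split at some $z_{t,j}\in S_{t,j}$.
Suppose the port is probed.
The quotas and the sizes of towns in unprobed piles are multiples of $3$, and so by (N3), the two segments have sizes divisible by $3$.
What remains is therefore a nonempty run of towns that starts and ends with a ballot.
Probe towns cannot be joined by two-voter towns, and so this run is a single ballot, which joins a probe town.
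Again, the pile is split at some $z_{t,j}$.

By~\eqref{eq.quota}, every cell has its prescribed excess.
In a reversing cell, we also have $z_{t,a+b-j}\leq z_{t-1,j}$.
Indeed, otherwise (N2) shows that the district contains town $z_{t-1,j}+1$ from both of these piles, contradicting Lemma~\ref{lem.antipodal}.
Since the excess is zero, all of these inequalities are equalities, which gives~\eqref{eq.reverse}.
This was our only use of (F3).

Conversely, split the piles according to a flow, and join each leftover ballot to the probe town at its own port.
Let each town outside $W$ be a district.
Then (F1) holds.
The district of an additive cell or a probe town lies in a box whose true diagonal is less than $d$, and so it satisfies both (F3) and (F3$'$).
In a reversing cell, Lemma~\ref{lem.antipodal} handles pairs of towns from piles on opposite sides.
For any other pair, the left side of~\eqref{eq.metric} is at most $(2-\delta+\eta)^2+\eta<4$.

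For (F2), note that the district of the cell $\{a,\ldots,b\}$ in column $t$ lies in
\[
[X_{t-1}-\eta,X_t+\eta]\times[a-\tfrac12+\delta,b+\tfrac12-\delta].
\]
Hence, we only need to separate districts that meet at a port $(t,j)$.
First suppose the port is probed, and take the line through the probe town and its ballot.
For $|y-j|\leq\frac12$, this line stays within $3h^2/8<\delta$ of $x=X_t$.
Both adjacent cells have one row, and so their districts lie strictly on opposite sides of the line, while the district of the probe town lies on it.

Now suppose the port is not probed.
By (N1), one of the two cells is in a plain column; say it is the right one, the other case being symmetric.
The point $x^*:=\xi+\varepsilon(z_{t,j}+\frac14)$ lies strictly between the two parts of the pile.
Take the line
\[
x=x^*-h^2\theta_-\cdot(y-j).
\]
Inside $W$, it stays within $\eta$ of $x=X_t$, and so it separates the two bricks and the piles at their far sides.
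It is a horizontal translate, by at most $h^2/8$, of the tangent in row $j$ to the parabola of bases.
In any other row $j'$ of the left cell, the base lies $\frac12h^2(j'-j)^2\geq\frac12h^2$ to the left of this tangent, and the pile is within $h^2/8$ of its base.
Thus, the line strictly separates the two districts.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem.reduction}]
Part~(a) follows at once from Lemma~\ref{lem.flows}.
For~(b), let $b_{e,a,a'}$ be ballot $a+qa'$ at the probed port of $e$.
Give preference $1$ to $P/2$ voters in each probe town, and preference $0$ to all other voters who are not ballots.
There are fewer than $P/2$ ballots.
Hence, in a legal partition, preference $1$ wins exactly those districts that consist of a probe town and a ballot with preference $1$.
By Lemma~\ref{lem.flows}, their number is the number of relations satisfied by the corresponding assignment.
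Every assignment gives a legal partition, and so the all-zero assignment supplies the one required.
\end{proof}

\subsection*{The lower bounds}

To apply Lemma~\ref{lem.reduction}, we need short schedules.
The following divide-and-conquer argument is familiar from sorting by length-weighted reversals~\cite{PS,Bender}.

\begin{lemma}
\label{lem.sort}
Consider a linear order on $r$ items.
\begin{itemize}
\item[(a)] If the items are colored $0$ and $1$, then $2\lceil\log r\rceil$ rounds suffice to move the items of color $0$ to the front while preserving the order within each color.
\item[(b)] Any other order can be reached in $2\lceil\log r\rceil^2$ rounds.
\end{itemize}
\end{lemma}

\begin{proof}
For~(a), treat the two halves recursively and in parallel, obtaining $A_0A_1A'_0A'_1$, where subscripts denote colors.
Then reverse $A_1A'_0$ as a whole, and in one more round, reverse each of its two parts.
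For~(b), apply~(a) to the bits of the target positions, starting with the least significant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.sat}]
Make a vertex for each clause, whose value encodes the truth values of its literals, and a vertex for each occurrence of a variable.
Join each occurrence to its clause, with a relation that requires agreement and requires the clause to be satisfied.
Join consecutive occurrences of each variable through a new vertex, using equality relations.
This gives an equivalent constraint system with $q=8$ on a bipartite graph with $O(L)$ vertices and maximum degree at most $3$.
Its edges split into three matchings, and each matching consists of adjacent pairs in some order.
Lemma~\ref{lem.sort}(b) gives a schedule of length $O(\log^2L)$, and Lemma~\ref{lem.reduction} completes the proof.
\end{proof}

To match the exponent $k/\log k$, we must save a logarithm, and so we need a highly connected graph that can be scheduled using only Lemma~\ref{lem.sort}(a).
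A matching between two ordered sets is \textbf{monotone} if it preserves order.

\begin{proposition}[Bourgain--Yehudayoff~\cite{BY}]
\label{prop.expander}
There are constants $\alpha>0$ and $\Delta$ such that, for every sufficiently large $\omega$, some union of $\Delta$ monotone matchings between two ordered classes of size $\omega$ has the following property.
Every set $S$ of at most $\omega/2$ vertices from one class has at least $(1+\alpha)|S|$ neighbors.
\end{proposition}

Expansion from both classes is obtained by adding the mirror image of each matching; see~\cite[Lemma~6]{DSW}.
We also need two results about resolution.
The \textbf{width} of an unsatisfiable CNF formula is the least $b$ for which it has a resolution refutation whose clauses have at most $b$ literals.
The \textbf{Tseitin formula} of a graph has a Boolean variable for each edge.
It requires the variables at one chosen vertex to have odd sum and those at every other vertex to have even sum, with one clause for each forbidden assignment at each vertex.
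It is unsatisfiable because every edge is counted twice.

\begin{proposition}[Ben-Sasson--Wigderson~\cite{BW}]
\label{prop.width}
Let $G=(V,E)$ be connected, and suppose that at least $b$ edges leave every set containing between $|V|/3$ and $2|V|/3$ vertices.
Then the Tseitin formula of $G$ has width at least $b$.
\end{proposition}

\begin{proposition}[Garg--G\"o\"os--Kamath--Sokolov~\cite{GGKS}]
\label{prop.lifting}
There are a constant $c_1>0$ and a positive integer $C_1$ with the following property.
Let $N$ be sufficiently large, put $\mu:=N^{C_1}$, and let $F$ be an unsatisfiable CNF formula of width $b$ on $N$ variables, not all of which need occur.
Consider a rooted acyclic digraph of out-degree at most two whose nodes are labeled by product sets $X\times Y\subseteq[\mu]^N\times(\{0,1\}^\mu)^N$.
Suppose that
\begin{itemize}
\item[(i)] the root is labeled by the whole set,
\item[(ii)] the label of each non-leaf is covered by the labels of its children, and
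\item[(iii)] for each leaf, some clause of $F$ is falsified by $(y_i(x_i))_{i\in[N]}$ for every $(x,y)$ in its label.
\end{itemize}
Then the digraph has at least $N^{c_1b}$ nodes.
\end{proposition}

The passage from this proposition to monotone circuits for constraint satisfaction is standard~\cite{GGKS}.
We spell it out because we need the constraints to lie on a prescribed graph.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm.main}]
Let $G$ be given by Proposition~\ref{prop.expander}.
Consider a nonempty set $A$ of at most $\omega$ vertices, and let $A'$ be the larger of its intersections with the two classes.
Choose $S\subseteq A'$ of size $\min\{|A'|,\lfloor\omega/2\rfloor\}$.
Then $|S|\geq|A\setminus A'|$, and so $S$ has at least $\alpha|S|\geq\alpha|A|/3$ neighbors outside $A$.
Hence, $G$ is connected, and by Proposition~\ref{prop.width}, its Tseitin formula $F$ has width at least $2\alpha\omega/9$.
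Also, $G$ has minimum degree at least $2$, and so Hall's theorem gives distinct edges $e(v)\ni v$ for $v\in V$.

Take a large $N\geq|E|$, regard $E$ as a subset of $[N]$, and put $\mu:=N^{C_1}$ and $q:=\mu^\Delta$.
Interpret a value at a vertex $v$ as a $\Delta$-tuple over $[\mu]$ that gives a pointer for each edge at $v$, with any remaining coordinates ignored.
Satisfiability of a constraint system on $G$ is a monotone function of the $|E|q^2$ bits that describe the relations.
Suppose this function has a monotone circuit of size $s$.

For $x\in[\mu]^N$, let $a_v(x)$ consist of the pointers $(x_e)_{e\ni v}$, padded with ones.
Define a satisfiable system $R^x$ by $R^x_{uv}:=\{(a_u(x),a_v(x))\}$.
For $y\in(\{0,1\}^\mu)^N$, define a system $R^y$ as follows.
A pair of values belongs to $R^y_e$ if they give the same pointer for $e$ and, in case $e=e(v)$, the bits of $(y_f)_{f\ni v}$ selected by the pointers at $v$ have the parity that $F$ requires at $v$.
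Since $F$ is unsatisfiable, so is $R^y$.

Label each node $g$ of the circuit by $\{x:g(R^x)=1\}\times\{y:g(R^y)=0\}$, and take the output as the root.
Then (i) and (ii) hold, and constants have empty labels.
Consider an input bit $(e,a,a')$ with a nonempty label.
The values $a$ and $a'$ agree on the pointer for $e$, since they come from some $x$.
Thus, $e=e(v)$ for some $v$, and throughout the label, the pointers at $v$ are fixed and the parity condition at $v$ fails.
Split the label according to the at most $\Delta$ bits of $y$ that these pointers select, using a binary tree.
Then (iii) holds as well, and Proposition~\ref{prop.lifting} gives
\begin{equation}
\label{eq.size}
2^{\Delta+1}s\geq N^{2c_1\alpha\omega/9}.
\end{equation}

Next, we schedule $G$.
Each monotone matching consists of adjacent pairs in some interleaving of the two ordered classes.
Rounds are reversible, and so by Lemma~\ref{lem.sort}(a), any two interleavings are $O(\log\omega)$ rounds apart.
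Hence, $G$ has a schedule of length $O(\log\omega)$.
Given a large $k$, we may therefore apply Lemma~\ref{lem.reduction}(b) with $\omega=\Theta(k/\log k)$ and any $N\geq k$.
The number of voters satisfies $N\leq n\leq N^{O(1)}$.
Fixing the preferences of all voters other than the ballots turns a monotone circuit for the fairness function into one for satisfiability.
By~\eqref{eq.size}, its size is $n^{\Omega(\omega)}$.
This proves~(b), with $N=k$ giving $n\leq k^C$.

For~(c), name the classes $\{u_i\}$ and $\{v_j\}$, and start from the order $u_\omega,\ldots,u_1,v_1,\ldots,v_\omega$.
In round $r$, exchange all pairs $u_i,v_j$ with $i+j=r+1$; these pairs are adjacent at that time.
This is a flat schedule of length $2\omega-1$, and so the same argument applies with $\omega=\Theta(\sqrt{k})$.
\end{proof}

\subsection*{The algorithm}

We will describe a solution by $O(k)$ pieces of data, each with $n^{O(1)}$ possible values, and check it by local tests on a graph of small treewidth.

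Compute a set $\mathscr{N}$ of $O(n^2)$ rational vectors with $\|\nu\|_1=1$ that is closed under negation, contains the four axis directions, and meets every open sector cut out by the lines orthogonal to differences of voter locations.
Any two sets of voters with disjoint hulls are strictly separated in a direction from $\mathscr{N}$.
Choose a rational $\rho>0$ of polynomial bit length so small that $2\rho$ is less than every positive value of $\langle\nu,\mathsf{loc}(i)-\mathsf{loc}(j)\rangle$ with $\nu\in\mathscr{N}$, and no distance between voters lies in $(d,d+3\rho]$.
The \textbf{square} of voter $i$ is $\mathsf{loc}(i)+[-\rho,\rho]^2$.
Let $Z$ be the set of crossing points of the $O(n^3)$ lines that support a square in a direction from $\mathscr{N}$.

The next lemma is a discrete form of a known fact about enclosing disjoint convex sets in polygons~\cite{ERS,Wenger}.

\begin{lemma}
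\label{lem.polygons}
If a partition into nonempty districts satisfies \textup{(F2)}, then there are pairwise disjoint convex polygons $\mathscr{P}_1,\ldots,\mathscr{P}_k$ with at most $10k$ corners in total, all in $Z$, such that $\mathscr{P}_l$ contains the squares of $D_l$ and each side of $\mathscr{P}_l$ contains a corner of one of these squares.
\end{lemma}

\begin{proof}
Let $H_l$ be the convex hull of the squares of $D_l$.
By the choice of $\rho$, any two of these sets are strictly separated in a direction from $\mathscr{N}$.
Call two of them neighbors if they are joined by a vertical segment that meets no other.
This defines a planar graph, and so there are at most $3k$ pairs of neighbors.
Fix a separating direction for each such pair.
Let $\mathscr{P}_l$ be the intersection of the supporting half-planes of $H_l$ in the four axis directions and in the directions that separate it from its neighbors.
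This uses at most $10k$ half-planes in total, and the polygons of neighbors are disjoint.

A vertical line meets $\mathscr{P}_l$ if and only if it meets $H_l$.
Sets $H_l$ that are consecutive along the line are neighbors, and so their polygons meet the line in disjoint intervals that appear in the same order.
Hence, all of the polygons are disjoint.
Finally, each supporting line of $H_l$ contains a corner of one of its squares.
\end{proof}

On each side of each polygon, choose such a corner of a square, and call it the \textbf{mark} of that side.
The \textbf{ear} at a corner $c$ is the convex hull of $c$ and the marks on the two sides at $c$.

We test the diameter by rotating calipers~\cite{Toussaint}.
List the corners of a convex polygon counterclockwise as $c_0,\ldots,c_r=c_0$, so that the angles $\phi_s$ of the vectors $c_s-c_{s-1}$ satisfy
\begin{equation}
\label{eq.angles}
0\leq\phi_1<\cdots<\phi_a<\pi\leq\phi_{a+1}<\cdots<\phi_r<2\pi.
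\end{equation}
Merge the lists $(\phi_1,\ldots,\phi_a)$ and $(\phi_{a+1}-\pi,\ldots,\phi_r-\pi)$ into weakly increasing order.
For each initial segment of the merged list, with $i$ terms from the first list and $j$ from the second, call $c_ic_{a+j}$ a \textbf{chord}.
The empty and full segments give the same chord, and so there are at most $r$ chords.
If a linear functional is not constant on any side, then its maximizing and minimizing corners form a chord.

\begin{lemma}
\label{lem.ears}
Let $\mathscr{P}$ be a convex polygon with a mark on each side, and let $A$ consist of the marks and the locations of the voters in $\mathscr{P}$.
For a corner $c$, let $A_c$ consist of the two marks at $c$ and the locations of the voters in its ear.
Then the diameter of $A$ is attained between $A_c$ and $A_{c'}$ for some chord $cc'$.
\end{lemma}

\begin{proof}
Let $p,p'\in A$ attain the diameter.
They are the unique maximizer and minimizer over $A$ of $f:=\langle p-p',\cdot\rangle$.
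Perturb $f$ so that this remains true and $f$ is not constant on any side.
Let $c$ and $c'$ maximize and minimize $f$ over $\mathscr{P}$.
By symmetry, it suffices to show that $p\in A_c$.

Let $v$ and $v'$ be the marks at $c$, and suppose $p\notin\{v,v'\}$.
Then $f(c)\geq f(p)>\max\{f(v),f(v')\}$.
In particular, $v,v'\neq c$, and we may write $p=c+\lambda(v-c)+\lambda'(v'-c)$ with $\lambda,\lambda'\geq0$.
The same inequality forces $\lambda+\lambda'<1$.
Hence, $p$ lies in the ear and on no side that avoids $c$.
It is therefore not a mark, and so it is the location of a voter in the ear.
\end{proof}

Fix a triangle that contains $Z$ in its interior.
Given the polygons of Lemma~\ref{lem.polygons}, triangulate the rest of this triangle without adding vertices.
We record the combinatorial type of the result.
A \textbf{template} consists of
\begin{itemize}
\item a connected plane graph $\Gamma$ with at most $10k+3$ vertices and $k$ designated \textbf{district faces}, where the district faces and the outer face are bounded by vertex-disjoint cycles, and all faces other than the district faces are triangles;
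\item for each district face, a starting corner $c_0$, an index $a$, and a way to merge the two lists; and
\item a choice of $m$ district faces to be won.
\end{itemize}
Walking around a spanning tree encodes $\Gamma$ by a word of length $O(k)$ in two kinds of parentheses.
Hence, all templates can be listed in time $2^{O(k)}$.
A template determines its chords, and we let $\Gamma^+$ denote $\Gamma$ with the chords added.
Our lower bound suggests that $\Gamma^+$ can be far from planar, but its treewidth is still sublinear.
To prove this, we use the following.

\begin{proposition}[Dujmovi\'c--Morin--Wood~{\cite[Theorem~14]{DMW}}]
\label{prop.genus}
A graph with $N$ vertices and Euler genus $g$ has treewidth at most $2\sqrt{(2g+3)N}-1$.
\end{proposition}

\begin{lemma}
\label{lem.treewidth}
If $\Gamma$ has $N$ vertices, then $\Gamma^+$ has treewidth less than $32N/\log N$.
\end{lemma}

\begin{proof}
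There are two ways to draw the chords in a face of length $r$.
First, we may draw them with at most $r^2$ ordinary crossings.
Second, we may pass all of them through one crosscap, with no crossings (compare~\cite{Mohar}).
To see this, list the first ends $c_i$ of the $r$ chords in order, followed by their second ends $c_{a+j}$ in order.
This list goes once around the face.
Remove a small disk from the face, join the list by noncrossing arcs to $2r$ equally spaced points on the boundary of the disk, and identify antipodal points of that boundary.

Let $r_1,\ldots,r_k$ be the lengths of the district faces, so that $\sum_lr_l\leq N$.
Given a threshold $R$, use crossings when $r_l\leq R$ and a crosscap when $r_l>R$, and turn each crossing into a vertex.
The resulting graph has $N_R\leq N+\sum_{r_l\leq R}r_l^2$ vertices and Euler genus at most $g_R:=|\{l:r_l>R\}|$.
By Proposition~\ref{prop.genus}, it has a tree decomposition with bags of size at most
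\begin{equation}
\label{eq.bags}
2\sqrt{(2g_R+3)N_R}
\leq(2g_R+3)R+\frac{N_R}{R}
\leq3R+\frac{N}{R}+2\sum_{l=1}^k\min\Big\{R,\frac{r_l^2}{R}\Big\}.
\end{equation}
Replacing each crossing by the first ends of its two chords gives a tree decomposition of $\Gamma^+$ with bags at most twice as large.

Now let $R$ range over the powers of $2$ in $[1,N]$.
Summing two geometric series gives $\sum_R\min\{R,r_l^2/R\}\leq4r_l$.
Hence, the right sides of~\eqref{eq.bags} sum to at most $6N+2N+8N=16N$.
There are more than $\log N$ values of $R$, and we take the best one.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm.main}]
Fix a template.
The outer vertices are placed at the corners of the fixed triangle, and every other vertex stores a position in $Z$.
A corner $c_s$ of a district face also stores the positions of $c_0$, $c_{s-1}$ and $c_{s+1}$, the marks on its two sides (chosen among the corners of all squares), and two counters $n_s,n'_s\in\{0,\ldots,n\}$.
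Thus, each vertex has $n^{O(1)}$ possible states.
For $2\leq s\leq r-1$, let $\tau_s$ be the closed triangle $c_0c_{s-1}c_s$, with the segment $c_0c_{s-1}$ removed when $s\geq3$.
If the face is drawn as a convex polygon, then these sets partition it.
We impose the following tests:
\begin{itemize}
\item[(T1)] Consecutive corners of a district face agree on their shared data and have distinct positions, and each mark lies on its side.
\item[(T2)] Every bounded face other than a district face is drawn as a nondegenerate counterclockwise triangle that, as a closed set, contains no voter.
\item[(T3)] Each district face satisfies~\eqref{eq.angles}, and its prescribed merged list is weakly increasing.
\item[(T4)] In each district face, $n_1=0$, the difference $n_s-n_{s-1}$ is the number of voters in $\tau_s$, and $n_{r-1}$ obeys the bounds in (F1).
\item[(T5)] In each district face, $n'_1=0$, and $n'_s-n'_{s-1}$ is at most the number of preference-$1$ voters in $\tau_s$.
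If the face is to be won, then $n'_{r-1}>n_{r-1}/2$.
\item[(T6)] For each chord $cc'$, every point of $A_c$ is within $d+3\rho$ of every point of $A_{c'}$.
\end{itemize}
Each test is a conjunction of conditions on a vertex, edge or triangle of $\Gamma^+$.
For (T3), this is because two consecutive terms of the merged list that come from different lists belong to sides at the two ends of a chord.

By Lemma~\ref{lem.polygons}, a fair legal partition gives a template and states that pass these tests.
For (T6), note that the squares of a district have diameter at most $d+2\sqrt{2}\rho$ in total.

Conversely, suppose the tests are passed.
A closed polygonal curve with at least three sides that satisfies~\eqref{eq.angles} bounds a convex polygon counterclockwise.
The oriented boundaries of the bounded faces sum to the boundary of the outer triangle.
By additivity of winding numbers, these faces therefore cover the outer triangle and have disjoint interiors.
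Every side of a district face is also a side of a triangle from (T2), and so each voter lies in the interior of exactly one district face.
This defines a partition that satisfies (F2).
Conditions (F1) and (F4) follow from (T4) and (T5).
By Lemma~\ref{lem.ears} and (T6), voters in the same district are within $d+3\rho$ of each other, and hence within $d$ by the choice of $\rho$.

An optimal tree decomposition of $\Gamma^+$ can be found in time $2^{O(k)}$~\cite{BFKKT}, and its width is $O(k/\log k)$ by Lemma~\ref{lem.treewidth}.
Every vertex, edge and triangle lies in a bag.
The usual dynamic program~\cite{Freuder} therefore decides whether the tests can be passed, using $n^{O(k/\log k)}$ AND and OR operations on the truth values of the individual conditions.
We take the OR over all templates.
Since $k\leq n$, the resulting factor $2^{O(k)}$ is also $n^{O(k/\log k)}$.
The only conditions that depend on $\mathsf{pref}$ are in (T5).
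For fixed states, each of these says that a fixed set of voters has at least a fixed number with preference $1$, and such a condition has a monotone circuit of size $O(n^2)$.
This proves~(a).

For~(c), omit the marks, the merged lists, the chords and (T6).
All remaining conditions lie on the planar graph $\Gamma$, whose treewidth is $O(\sqrt{k})$ by Proposition~\ref{prop.genus}.
This gives the bound $2^{O(k)}n^{O(\sqrt{k})}$ when (F3) is deleted.
To enforce (F3$'$), recall that the smallest disk containing a finite set is determined by at most three of its points.
Let the corners of each district face store a common center, chosen from the resulting $O(n^3)$ rational candidates, and test that the voters in each $\tau_s$ are within $d/2$ of it.
These conditions also lie on $\Gamma$, and so the same bound holds.
\end{proof}

\end{document}
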